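\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UD}{\mathrm{UD}}
\newcommand{\tree}{\mathrm{tree}}

\begin{document}

\title{On the Asymptotic Redundancy of Multi-Channel Huffman Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channels with different alphabet sizes can compress some sources better than any one of them alone. We determine the asymptotic size of this gain. Fix the channels, and let $r$ be the largest number of multiplicatively independent alphabet sizes among them. For almost every memoryless source, we give an asymptotic formula for the least redundancy $R_N$ per block of $N$ symbols, valid outside a density-zero set of $N$. The formula is the same for multi-channel Huffman codes and for uniquely decodable codes. For $r=1$ it is a positive constant. For $r\ge2$, in contrast, $R_N$ decays polynomially for every memoryless source. For $r=2$ and almost every source, $\liminf N^2R_N$ is positive and finite. For $r\ge2$, we have $R_N=N^{-2(r-1)+o(1)}$ for almost every source if and only if the logarithms of $r$ independent alphabet sizes have the best possible linear independence exponent. We also prove a multi-channel analog of Gallager's bound, and two-sided bounds on the cost of balancing the channels.
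\end{abstract}

\section{Introduction}

With a single channel, there is a limit to how closely a zero-error source code can approach the entropy. The Huffman procedure \cite{huffman} gives an optimal code, and Gallager \cite{gallager} showed that its redundancy in the binary case is at most $p_{\max}+0.0861$ bits, where $p_{\max}$ is the largest probability. The constant cannot be removed, because codeword lengths are integers however small the probabilities are. For the same reason, coding a typical memoryless source in blocks of $N$ symbols leaves a constant redundancy per block \cite{szpankowski}. The rate thus approaches the entropy like $1/N$.

Yao and Yeung \cite{yao} introduced codes whose codewords are spread over several channels. These give no better compression when the alphabet sizes are equal. For unequal sizes, Yin \emph{et al.} \cite{source} found two four-symbol sources on which a binary and a ternary channel together beat either one alone. They also generalized the Huffman procedure to produce optimal tree-decodable codes. Their general upper bound on the redundancy, however, is the one inherited from a single channel. This leaves open the question which motivates the model: How much do asymmetric alphabets gain, and do they help only on specially chosen sources?

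\subsection{Motivating Examples}

All lengths are measured in nats, so that a $q$-ary symbol has length $\ln q$.

\begin{example}
Consider $100$ equally likely symbols. The binary and ternary Huffman codes have redundancies $0.0528$ and $0.1079$. With both channels, two binary symbols and one ternary symbol lead to $12$ nodes. Extend eight of them by three binary symbols, and the other four by two ternary symbols. This gives $64$ codewords of length $\ln96$ and $36$ of length $\ln108$. The redundancy is $0.0016$.
\end{example}

The gain arises because the numbers $\ln(2^a3^b)$ lie closer together as they grow. Having suitable lengths available is not enough, though.

\begin{example}\label{ex:fail}
For the source $\{1/2,1/3,1/6\}$, all three ideal lengths are available. A code with these lengths would contain one codeword using only the binary channel and another using only the ternary channel. The two commute under concatenation, so the code is not uniquely decodable.
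\end{example}

\subsection{Our Contributions}

We show that asymmetric alphabets change the order of convergence to the entropy. Fix the alphabet sizes $q_1,\dots,q_n$, and let $r$ be the dimension of the rational span of their logarithms. Thus $r=1$ exactly when all $q_i$ are powers of one integer.

Our main result (Theorem~\ref{thm:block}) concerns the least redundancy $R_N$ per block of $N$ symbols. For almost every memoryless source, and outside a set of $N$ of density zero,
\[
R_N\sim M(NH).
\]
Here $H$ is the entropy per symbol. The function $M(t)$ is a local average near $t$, in which a gap of size $g$ between consecutive available lengths has the value $\ln\frac{\sinh(g/2)}{g/2}\approx g^2/24$. The formula holds for tree-decodable and uniquely decodable codes alike. It was asked in \cite{source} whether optimal tree-decodable codes are optimal among prefix or uniquely decodable codes. This can fail for individual sources \cite{notalways}, but in the above regime the ratio of the redundancies tends to $1$.

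For almost every source, $R_N$ is at least of order $N^{-2(r-1)}$. If $r\ge2$, it decays polynomially for every memoryless source. If $r=2$, as for a binary and a ternary channel, then
\[
0<\liminf_{N\to\infty}N^2R_N<\infty
\]
for almost every source (Theorem~\ref{thm:rates}). At suitable block lengths, the rate is then within $O(N^{-3})$ of the entropy. These results are unconditional. For $r\ge2$, the law
\[
R_N=N^{-2(r-1)+o(1)}
\]
holds for almost every source if and only if a condition (L) on linear forms in the $\ln q_i$ holds (Theorem~\ref{thm:sharp}). We discuss the status of (L) in Section~\ref{sec:dioph}. Under (L), the formula $R_N\sim M(NH)$ needs no exceptional block lengths.

We also bound the worst-case redundancy from both sides as $p_{\max}\to0$ (Theorem~\ref{thm:worst}). We do the same when every codeword must load the channels in nearly prescribed proportions (Theorem~\ref{thm:skew}), which addresses another question of \cite{source}.

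Several ingredients have earlier origins. Rounding ideal lengths up or down by a threshold underlies the generalized Shannon codes of Drmota and Szpankowski \cite{ds}. Cancelling rounding errors to first order, with the help of Diophantine approximation, goes back to Khodak's variable-to-variable codes; see \cite{bds}. Tijdeman \cite{tijdeman} used linear forms in logarithms to bound the gaps between integers with prescribed prime factors, and Lemmas~\ref{lem:transfer} and~\ref{lem:measure} below are transference arguments of a classical kind. Our main tasks are to realize the rounded lengths by a decoding tree, and to show that the self-information of a block is equidistributed on the shrinking scale of the gaps.

\subsection{Paper Organization}

Section~\ref{sec:bg} gives the background. Section~\ref{sec:general} contains the code construction and the worst-case bounds. We prove the formula for block codes in Section~\ref{sec:block} and derive the rates of decay in Section~\ref{sec:rates}. Section~\ref{sec:skew} treats balanced codes, and Section~\ref{sec:end} concludes.

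\section{Background}\label{sec:bg}

Let $\NN=\{0,1,\dots\}$, and let $\|y\|$ be the distance from $y\in\RR$ to the nearest integer. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the channels and on other data declared fixed.

\subsection{Multi-Channel Source Coding}

There are $n$ channels with alphabet sizes $2\le q_1\le\dots\le q_n$. Put $\alpha_i=\ln q_i$ and $\alpha=(\alpha_1,\dots,\alpha_n)$. A codeword consists of one string, possibly empty, for each channel. If its \emph{length tuple} is $\ell\in\NN^n$, its \emph{length} is $\ell\cdot\alpha$. Codewords are concatenated channel by channel. A code is \emph{uniquely decodable} if distinct source sequences have distinct concatenations.

In a \emph{decoding tree}, each internal node is assigned a channel, and its branches carry distinct symbols of that channel. The paths to the leaves spell the codewords of a \emph{tree-decodable code}. Such codes are prefix codes, and prefix codes are uniquely decodable \cite{yao,source}. The length tuples $\ell^j$ of a uniquely decodable code satisfy the Kraft inequality \cite{packing}
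\begin{equation}\label{eq:kraft}
\textstyle\sum_j e^{-\ell^j\cdot\alpha}\le1.
\end{equation}

A source $Z$ has $m\ge2$ positive probabilities $p_1,\dots,p_m$. Put $x_j=-\ln p_j$. The \emph{self-information} $X$ equals $x_j$ when $Z$ is the $j$th symbol. The \emph{redundancy} of a code is its expected length minus the entropy $\E X$. We write $R_\UD(Z)$ and $R_\tree(Z)$ for the least redundancy of a uniquely decodable code and of a tree-decodable code. The latter is the redundancy of a multi-channel Huffman code \cite{source}, and the optimum for prefix codes lies between the two.

\subsection{Available Lengths and Their Gaps}

\begin{definition}
Let $\Lambda=\{\ell\cdot\alpha:\ell\in\NN^n\}$. A \emph{gap} is an interval between consecutive elements of $\Lambda$. Put
\begin{align*}
\phi(u)&=u-1+e^{-u},&\Phi(x)&=\min_{\lambda\in\Lambda}\phi(\lambda-x),\\
G(t)&=\max_{[t,t+\alpha_1]}\Phi,&M(t)&=\frac1{\alpha_1}\int_t^{t+\alpha_1}\Phi(x)\,dx.
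\end{align*}
\end{definition}

\begin{lemma}\label{lem:basic}
(a) $\Phi(x+\lambda)\le\Phi(x)$ for all $\lambda\in\Lambda$. The functions $G$ and $M$ are non-increasing, and $G(t)=\sup_{x\ge t}\Phi(x)$.

(b) For $x\ge0$, every minimizing $\lambda$ is an endpoint of a gap containing $x$, and $|\lambda-x|\le\alpha_1$. Moreover, $\Phi(x)\le\phi(-\alpha_1)$ and
$c\operatorname{dist}(x,\Lambda)^2\le\Phi(x)\le C\operatorname{dist}(x,\Lambda)^2$.
Both $\Phi$ and $\sqrt\Phi$ are Lipschitz on $[0,\infty)$.

(c) On a gap of size $g$, the maximum and the mean of $\Phi$ are
\[
\sigma(g)=\ln\frac{e^g-1}{g}+\frac{g}{e^g-1}-1,\quad
\tau(g)=\ln\frac{\sinh(g/2)}{g/2}.
\]
\end{lemma}

\begin{IEEEproof}
The first claim of (a) follows from $\Lambda+\lambda\subseteq\Lambda$, and the others from the case $\lambda=\alpha_1$.

For (b), note that $\phi$ strictly decreases on $(-\infty,0]$ and strictly increases on $[0,\infty)$. Every gap has size at most $\alpha_1$, and $\phi(u)/u^2$ is smooth and positive on $[-\alpha_1,\alpha_1]$. All the claims follow.

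For (c), as $x$ crosses the gap, the minimizing difference $u=\lambda-x$ runs once over the interval $[u_0,u_0+g]$ for which $\phi(u_0)=\phi(u_0+g)$. This equation reads $e^{-u_0}=g/(1-e^{-g})$. The maximum is $\phi(u_0)=\sigma(g)$. The mean of $e^{-u}$ is $1$, so the mean of $\phi(u)$ is $u_0+g/2=\tau(g)$.
\end{IEEEproof}

As $g\to0$, we have $\sigma(g)\sim g^2/8$ and $\tau(g)\sim g^2/24$.

\subsection{Diophantine Approximation}\label{sec:dioph}

A vector $\theta\in\RR^k$ has \emph{measure} $\omega$ if, for some $c>0$, we have $|z\cdot\theta|\ge c|z|_\infty^{-\omega}$ for all non-zero $z\in\ZZ^k$. The pigeonhole principle forces $\omega\ge k-1$. We use the following published results. The first three are in \cite{cassels}.

\begin{itemize}
\item[D1)] For real $y_1,\dots,y_k$ and an integer $U\ge1$, some integer $1\le a\le U^k$ has $\|ay_i\|\le1/U$ for all $i$.
\item[D2)] For irrational $y$, there are arbitrarily large integers $k$, namely the denominators of its convergents, such that $\|ay\|>1/(2k)$ for all integers $1\le a<k$.
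\item[D3)] Suppose $\theta\in\RR^k$, $k\ge2$, has rationally independent entries and does not have measure $\omega$, where $\omega>k-1$. Then for some $\nu>1/(k-1)$, infinitely many positive integers $a$ satisfy $\max_i\|a\theta_i/\theta_1\|\le a^{-\nu}$.
\item[D4)] Equip $\RR^n$ with an inner-product norm. If every non-zero integer vector has dual norm at least $1$, then every point is within distance $n/2$ of $\ZZ^n$ \cite{banaszczyk}.
\item[D5)] The logarithms of multiplicatively independent positive integers have a finite measure \cite{bw}. The pair $(\ln2,\ln3)$ has measure $4.117$ \cite{wuwang}.
\item[D6)] For $\omega>k$ and all sufficiently large integers $Q$, the vector $(\ln(1+i/Q))_{i=1}^k$ has measure $\omega$ \cite{cc}.
\end{itemize}

Choose a basis $\beta=(\beta_1,\dots,\beta_r)$ of the rational span of the $\alpha_i$ from among them, with $\beta_1=\alpha_1$. Choose an integer $K_0\ge1$ such that each $K_0\alpha_i$ is an integer combination of the $\beta_k$. For every positive integer $a$, the number $\xi=K_0a/\alpha_1$ then satisfies
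\begin{equation}\label{eq:basis}
\max_i\|\xi\alpha_i\|\le C\max_k\|a\beta_k/\beta_1\|.
\end{equation}

\begin{definition}
The channels satisfy \emph{condition} (L) if $\beta$ has measure $r-1+\varepsilon$ for every $\varepsilon>0$.
\end{definition}

The Lang--Waldschmidt conjecture implies that (L) always holds. A recent preprint of Chudnovsky \cite{chudnovsky} announces a measure with the best possible exponent for linear forms in logarithms of rational numbers. We have not verified that work and do not rely on it. Condition (L) is stated as a hypothesis wherever it is used.

\section{General Bounds on the Redundancy}\label{sec:general}

\subsection{A Lower Bound}

\begin{lemma}\label{lem:lower}
A uniquely decodable code with lengths $\lambda_j$ has redundancy at least $\sum_jp_j\phi(\lambda_j-x_j)$. Hence $R_\UD(Z)\ge\E\Phi(X)$.
\end{lemma}

\begin{IEEEproof}
The sum equals the redundancy plus $\sum_je^{-\lambda_j}-1$. Apply \eqref{eq:kraft}.
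\end{IEEEproof}

\subsection{A Code Construction}

Example~\ref{ex:fail} shows that \eqref{eq:kraft} is not sufficient for a code to exist. It becomes almost sufficient once a single channel is used by all codewords. The proof is in the spirit of shelf packing.

\begin{lemma}\label{lem:pack}
Let $b\in\NN$. Suppose that $\ell^1,\dots,\ell^m\in\NN^n$ satisfy $\ell^j_n\ge b$ for all $j$, and $\sum_je^{-\ell^j\cdot\alpha}\le1-2^nq_n^{-b}$. Then some tree-decodable code has these length tuples.
\end{lemma}

\begin{IEEEproof}
We build a forest in $n$ stages. After stage $k$, each tree uses only channels $1,\dots,k$ and has a label $(\ell_{k+1},\dots,\ell_n)$. Each source symbol $j$ is a leaf of one tree. That tree has label $(\ell^j_{k+1},\dots,\ell^j_n)$, and the path to $j$ reads $\ell^j_i$ symbols from each channel $i\le k$. The weight of a label is $\prod_{i>k}q_i^{-\ell_i}$, and $K_k$ is the sum of these weights over all trees. We start from isolated leaves, so $K_0'=\sum_je^{-\ell^j\cdot\alpha}$ is the initial total weight.

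At stage $k$, group the trees by $(\ell_{k+1},\dots,\ell_n)$, and order each group by increasing $\ell_k$. Both $1$ and all earlier terms $q_k^{-\ell_k}$ are integer multiples of the current term, so the partial sums never jump over an integer. A group whose terms sum to $y$ therefore splits into $\lceil y\rceil$ parts, each with sum at most $1$. By the single-channel Kraft theorem, the trees in a part can be attached at their depths $\ell_k$ to one tree for channel $k$.

Rounding $y$ up increases the total weight by at most the weight of the group's label. For $k<n$, the weights of all possible labels sum to at most $2^{n-k}q_n^{-b}$, because $\ell_n\ge b$. Before the last stage, the total weight is thus at most $K_0'+2^nq_n^{-b}\le1$. The last stage has one group, with $y\le1$, and produces a single tree.
\end{IEEEproof}

We now round all ideal lengths with a common shift $s$, chosen so that the Kraft sum just meets the above condition.

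\begin{theorem}\label{thm:construct}
Let $b\in\NN$ satisfy $2^nq_n^{-b}\le1/2$. Let $a^1,\dots,a^m\in\NN^n$ satisfy $a^j_n\ge b$ and $y_j:=x_j-a^j\cdot\alpha\ge\alpha_1$. Then for some $s\in[-\alpha_1,2\alpha_1]$ there is a tree-decodable code with redundancy at most
\[
\textstyle\sum_jp_j\Phi(y_j+s)+C(q_n^{-b}+p_{\max}).
\]
Its length tuples satisfy $\ell^j-a^j\in\NN^n$ and $|\ell^j\cdot\alpha-x_j|\le3\alpha_1$.
\end{theorem}

\begin{IEEEproof}
For $s\in[-\alpha_1,2\alpha_1]$, let $\lambda_j$ be $a^j\cdot\alpha$ plus an element of $\Lambda$ attaining $\Phi(y_j+s)$. Put $K=\sum_je^{-\lambda_j}$. By Lemma~\ref{lem:basic}(b), $|\lambda_j-x_j-s|\le\alpha_1$. Hence $K\ge1$ at $s=-\alpha_1$, and $K\le1/2$ at $s=2\alpha_1$.

As $s$ increases, each minimizer moves to the next element of $\Lambda$ at finitely many values of $s$, where both elements are minimizers. Perform these moves one at a time, and stop as soon as $K\le1-2^nq_n^{-b}$. A move for symbol $j$ lowers $K$ by less than $e^{-\lambda_j}\le q_1^2p_j$. Thus, on stopping,
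\[
1-K\le2^nq_n^{-b}+q_1^2p_{\max}.
\]
Choose $\ell^j\in a^j+\NN^n$ of length $\lambda_j$, and apply Lemma~\ref{lem:pack}. The redundancy $R$ of the resulting code satisfies
\[
\textstyle\sum_jp_j\Phi(y_j+s)=R-s-1+e^sK\ge R-e^s(1-K),
\]
and $e^s\le q_1^2$.
\end{IEEEproof}

Only $O((1+x_j)^{n-1})$ tuples have length within $3\alpha_1$ of $x_j$. For fixed channels, the construction therefore takes a number of real-number operations polynomial in $m$ and $\max_jx_j$.

\subsection{The Size of the Gaps}

The gaps are large when $\Lambda$ stays close to an arithmetic progression. Put $\xi_0=1/(2\alpha_n)$, and for $u\ge2$ define
\[
\Xi(u)=\min\{\xi\ge\xi_0:\|\xi\alpha_i\|\le1/u\text{ for all }i\}.
\]
By D1 and \eqref{eq:basis}, the minimum exists and $\Xi(u)\le Cu^{r-1}$.

\begin{lemma}\label{lem:transfer}
Let $A=\max\{16,n^2\alpha_n\}$. For all large $t$,
\[
c\,\Xi(At)^{-2}\le M(t)\le G(t)\le C\,\Xi(t/A)^{-2}.
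\]
In particular,
\begin{equation}\label{eq:floor}
G(t)\ge M(t)\ge c\,t^{-2(r-1)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\xi=\Xi(At)$. Every $\lambda\in\Lambda$ with $\lambda\le t+2\alpha_1$ is a sum of at most $2t$ of the $\alpha_i$, so $\|\xi\lambda\|\le1/8$. For large $t$, the number $\xi\alpha_1$ is within $1/(At)$ of a positive integer. Hence $\|\xi x\|\ge1/4$ on at least a quarter of $[t,t+\alpha_1]$. Such $x$ have distance at least $1/(8\xi)$ from $\Lambda$, and Lemma~\ref{lem:basic}(b) gives the lower bound.

For the upper bound, let $u=t/A$. Give $\RR^n$ the norm whose square is $u^{-2}|y|_2^2+\Xi(u)^2(y\cdot\alpha)^2$. The squared dual norm of $z$ is
\[
\min_{\xi\in\RR}\bigl(u^2|z-\xi\alpha|_2^2+\xi^2/\Xi(u)^2\bigr).
\]
This is at least $1$ for non-zero $z\in\ZZ^n$. Indeed, if $|\xi|\ge\Xi(u)$, the second term is at least $1$. If $\xi_0\le|\xi|<\Xi(u)$, the first term exceeds $1$ by the definition of $\Xi$. If $|\xi|<\xi_0$, then $|z-\xi\alpha|_2\ge1/2\ge1/u$.

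Given $x\ge t$, apply D4 to the point $y$ with $y_i=x/(n\alpha_i)$. We obtain $\ell\in\ZZ^n$ with $|\ell-y|_2\le nu/2$ and $|\ell\cdot\alpha-x|\le n/(2\Xi(u))$. Since $y_i\ge nu/2$, we have $\ell\in\NN^n$. Lemma~\ref{lem:basic}(b) completes the proof.
\end{IEEEproof}

\subsection{The Worst-Case Redundancy}

Let $R^*_\UD(h)$ and $R^*_\tree(h)$ be the suprema of $R_\UD(Z)$ and $R_\tree(Z)$ over all sources with $p_{\max}\le e^{-h}$.

\begin{theorem}\label{thm:worst}
As $h\to\infty$,
\begin{multline*}
(1-o(1))\,G(h)\le R^*_\UD(h)\\
\le R^*_\tree(h)\le(1+o(1))\,G(h-2n\ln h).
\end{multline*}
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:construct} with $b=\lceil(2n-1)(\ln h)/\alpha_n\rceil$ and $a^j=(0,\dots,0,b)$. For large $h$ we have $y_j+s\ge h-2n\ln h$. The error term is $O(h^{-(2n-1)})$, which is $o(G(h))$ by \eqref{eq:floor}.

Conversely, choose $x\ge h$ with $\Phi(x)=G(h)$, and take the uniform source on $m=\lceil e^x\rceil$ symbols. Since $0\le\ln m-x\le e^{-h}$, Lemma~\ref{lem:lower} gives $R_\UD\ge\Phi(\ln m)\ge G(h)-Ce^{-h}$.
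\end{IEEEproof}

For one $q$-ary channel, $G$ equals Gallager's constant $\sigma(\ln q)$.

\section{Block Codes for Memoryless Sources}\label{sec:block}

Fix a source $Z$ with entropy $H$. Let $Z^N$ consist of $N$ independent copies of $Z$, and let $X_N$ be its self-information. ``Almost every source'' refers to Lebesgue measure on the probability simplex, for any fixed $m\ge2$. In this section, put
\[
t=NH,\qquad\Delta=t^{1-1/(11n)}.
\]

By Lemma~\ref{lem:lower} and Theorem~\ref{thm:construct}, we need to evaluate $\E\Phi(X_N+s)$. The difficulty is that $X_N$ may take far fewer values than there are gaps. We overcome it by adding or subtracting a random element $W$ of $\Lambda$. This changes $\Phi$ in a known direction, and it spreads $X_N$ evenly on a scale finer than the gaps.

Let $T$ be a large power of $2$, and put
\begin{align*}
\gamma&=1/(10n),&D&=\lceil T^{1-\gamma}\rceil,\\
\Xi_T&=\Xi(3AT),&F&=T^\gamma\,\Xi_T.
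\end{align*}
Let $W=\sum_i\alpha_i(U_i+U_i')$, where the $U_i$ and $U_i'$ are independent and uniform on $\{0,\dots,D-1\}$. Then $W\in\Lambda$ and $0\le W\le CD$. Write $\mathbf e(y)=\exp(2\pi\sqrt{-1}\,y)$. Summing geometric series gives
\begin{equation}\label{eq:w}
w(\xi):=|\E\,\mathbf e(\xi W)|\le\prod_{i=1}^n\min\{1,(2D\|\xi\alpha_i\|)^{-2}\}.
\end{equation}
None of these objects depends on the source. We state three lemmas and then the main theorem.

\begin{lemma}\label{lem:peaks}
$\int_0^Fw(\xi)\,d\xi\le CT^{-4/5}$.
\end{lemma}

\begin{IEEEproof}
Let $L=\lceil3AT\rceil$. Partition $[0,1)^n$ into cubes of side $1/L$, and cover $[0,F]$ by $O(T^\gamma)$ half-open intervals of length $\Xi_T$. Suppose that $\xi$ and $\xi'$ lie in the same interval, and that $\xi\alpha$ and $\xi'\alpha$ lie in the same cube modulo $1$. Then $\eta=|\xi-\xi'|$ satisfies $\eta<\Xi_T$ and $\|\eta\alpha_i\|\le1/(3AT)$ for all $i$. The minimality of $\Xi_T$ forces $\eta<\xi_0$, so $\eta\alpha_n=\|\eta\alpha_n\|\le1/L$.

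Each pair of an interval and a cube thus accounts for a set of $\xi$ of measure $O(1/T)$. The suprema of the product in \eqref{eq:w} over the individual cubes sum to $O((L/D)^n)=O(T^{n\gamma})$. The integral is therefore $O(T^{(n+1)\gamma-1})$, and $(n+1)\gamma\le1/5$.
\end{IEEEproof}

Call $v\in\RR$ \emph{good} if, for all sufficiently large powers $T$ of $2$,
\[
I_T(v):=\int_{\xi_0}^Fw(\xi)\,\mathbf 1\{\|\xi v\|\le T^{-2/5}\}\,d\xi\le T^{-11/10}.
\]

\begin{lemma}\label{lem:good}
For almost every source, $\ln(p_1/p_2)$ is good.
\end{lemma}

\begin{IEEEproof}
Let $v$ be uniform on a unit interval. For each $\xi\ge\xi_0$, we have $\Pr(\|\xi v\|\le T^{-2/5})\le CT^{-2/5}$. Lemma~\ref{lem:peaks} gives $\E I_T(v)\le CT^{-6/5}$, so
\[
\Pr(I_T(v)>T^{-11/10})\le CT^{-1/10}.
\]
This is summable over powers of $2$. By the Borel--Cantelli lemma, almost every $v$ is good. Finally, $\ln(p_1/p_2)$ is a smooth function without critical points on the open simplex, so the preimage of a null set is null.
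\end{IEEEproof}

\begin{lemma}\label{lem:equi}
Suppose that $v=\ln(p_1/p_2)$ is good. As $N\to\infty$, uniformly for $|s|\le3n\ln N$,
\begin{multline*}
(1-o(1))\,M(t+\Delta)\le\E\Phi(X_N+s)\\
\le(1+o(1))\,M(t-\Delta).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Choose $T$ with $T\le t<2T$. Then $D=o(\Delta)$, and $t+\Delta\le3T$ for large $N$. Take $W$ independent of $X_N$. By Lemma~\ref{lem:basic}(a),
\[
\Phi(X_N+s+W)\le\Phi(X_N+s)\le\Phi(X_N+s-W).
\]
It thus suffices to prove both bounds for $\E\Phi(Y)$, where $Y=X_N+s\pm W$ with either sign. Note that $Y>0$ for large $N$, because $X_N\ge N\min_jx_j$.

We first remove the high frequencies. Fix an independent random variable $V$ with a Schwartz density such that $\E\,\mathbf e(\xi V)=0$ for $|\xi|\ge1$. Such a density is obtained by normalizing the squared modulus of the Fourier transform of a smooth function supported in $(-1/2,1/2)$. Put $Y'=Y+V/F$ and $\Psi(x)=\Phi(\max\{x,0\})$. Since $\sqrt\Psi$ is Lipschitz, Minkowski's inequality and Lemma~\ref{lem:transfer} give
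\[
\bigl|\sqrt{\E\Psi(Y')}-\sqrt{\E\Phi(Y)}\bigr|\le C/F\le CT^{-\gamma}\sqrt{M(3T)}.
\]
The right side is $o(\sqrt{M(t+\Delta)})$, so it suffices to prove the bounds for $\E\Psi(Y')$.

We next show that the density $f$ of $Y'$ is locally almost constant. Let $\chi(\xi)=\E\,\mathbf e(\xi X_1)$. By Fourier inversion, for $|y-y'|\le\alpha_1$,
\[
|f(y)-f(y')|\le\eta:=C\int_0^F\min\{1,\xi\}\,w(\xi)\,|\chi(\xi)|^N\,d\xi.
\]
On $[0,\xi_0]$ we have $\|\xi\alpha_n\|=\xi\alpha_n$, so this range contributes $O(D^{-2}\ln D)$ by \eqref{eq:w}. Since $v$ is good, the $\xi\ge\xi_0$ with $\|\xi v\|\le T^{-2/5}$ contribute $O(T^{-11/10})$. For the remaining $\xi$, use
\[
|\chi(\xi)|\le|p_1+p_2\mathbf e(\xi v)|+1-p_1-p_2\le1-c\|\xi v\|^2.
\]
By Lemma~\ref{lem:peaks}, they contribute $O(\exp(-cT^{1/5}))$. Altogether, $\eta=o(1/D)$.

Finally, let $J$ be the union of the windows $[k\alpha_1,(k+1)\alpha_1]$, $k\in\ZZ$, which meet $[t-C_1D,t+C_1D]$, where $C_1$ is a large constant. There are $O(D)$ such windows, and $J\subseteq[t-\Delta,t+\Delta]$ for large $N$. Hoeffding's inequality gives $\Pr(|X_N-t|>D)\le2\exp(-cT^{4/5})$, and $V$ has moments of all orders. Hence $\Pr(Y'\notin J)=O(T^{-2n})$. As $\Psi$ is bounded, this event contributes $o(M(t+\Delta))$ to $\E\Psi(Y')$, by \eqref{eq:floor}.

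Consider a window $I\subseteq J$, and let $\pi_I=\Pr(Y'\in I)$. On $I$ we have $|f-\pi_I/\alpha_1|\le\eta$, and the mean of $\Phi$ lies between $M(t+\Delta)$ and $M(t-\Delta)$. Since $f$ and $\Phi$ are non-negative,
\begin{multline*}
(\pi_I-\alpha_1\eta)\,M(t+\Delta)\le\int_I\Phi f\\
\le(\pi_I+\alpha_1\eta)\,M(t-\Delta).
\end{multline*}
Sum over the windows, using $\sum_I\pi_I=1-o(1)$ and $D\eta=o(1)$.
\end{IEEEproof}

\begin{theorem}[Redundancy of Block Codes]\label{thm:block}
For almost every source, as $N\to\infty$,
\begin{multline*}
(1-o(1))\,M(NH+\Delta)\le R_\UD(Z^N)\\
\le R_\tree(Z^N)\le(1+o(1))\,M(NH-\Delta).
\end{multline*}
Moreover, as $N\to\infty$ outside a set of density zero,
\begin{equation}\label{eq:main}
R_\UD(Z^N)\sim R_\tree(Z^N)\sim M(NH).
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:good}, we may apply Lemma~\ref{lem:equi}. The lower bound follows from Lemma~\ref{lem:lower}. For the upper bound, apply Theorem~\ref{thm:construct} to $Z^N$ with $b=\lceil2n(\ln N)/\alpha_n\rceil$ and $a^j=(0,\dots,0,b)$. For large $N$, it gives
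\[
R_\tree(Z^N)\le\E\Phi(X_N+s')+O(N^{-2n})
\]
for some $|s'|\le3n\ln N$. The error term is negligible by \eqref{eq:floor}.

To prove \eqref{eq:main}, let $\Delta_T=(2T)^{1-1/(11n)}$ and consider the $N$ with $T\le NH<2T$. The intervals $[NH-\Delta_T,NH+\Delta_T]$ lie in $[0,3T]$ and cover each point $O(\Delta_T)$ times. Since $M$ is non-increasing,
\[
\sum_N\ln\frac{M(NH-\Delta_T)}{M(NH+\Delta_T)}\le C\Delta_T\ln\frac{M(0)}{M(3T)}.
\]
The right side is $O(\Delta_T\ln T)$ by \eqref{eq:floor}. The terms on the left are non-negative, so at most $O(\Delta_T\ln^2T)=o(T)$ of them exceed $1/\ln T$. Discard the corresponding $N$ for every $T$. The discarded set has density zero, and outside it the ratio of our two bounds tends to $1$.
\end{IEEEproof}

Some sources must be excluded, since those in \cite[Examples~1 and~2]{source} have zero redundancy for every $N$.

For one binary channel, $M$ equals $\tau(\ln2)$, which is about $0.0288$ bits. A reader may recall the larger value $3/2-1/\ln2\approx0.0573$ bits from \cite{szpankowski}. That value results if the Kraft sum of each type class is held equal to its probability, whereas Theorem~\ref{thm:construct} lets the classes exchange Kraft mass.

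\section{The Rate of Decay}\label{sec:rates}

In this section, $R_N$ denotes either $R_\UD(Z^N)$ or $R_\tree(Z^N)$. Let $h_0=\min_jx_j>0$. By Theorems~\ref{thm:worst} and~\ref{thm:block}, for large $N$,
\begin{align}
R_N&\le2\,G(Nh_0/2)&&\text{for every source,}\label{eq:up}\\
R_N&\ge M(2NH)/2&&\text{for almost every source.}\label{eq:down}
\end{align}

\subsection{Unconditional Rates}

\begin{lemma}\label{lem:measure}
Let $k\ge2$, and let the entries of a fixed $\theta\in\RR^k$ be integer combinations of the $\alpha_i$. If $\theta$ has measure $\omega$, then $G(t)=O\bigl(t^{-2(k-1)/(\omega-k+2)}\bigr)$.
\end{lemma}

\begin{IEEEproof}
Let $\xi=\Xi(u)$. Then $\xi\theta=y+\delta$, where $y\in\ZZ^k$, $|y|_\infty\le C\xi$ and $|\delta|_\infty\le C/u$. For an integer $B\ge1$, the form $z\cdot y$ takes $O(B\xi)$ values on $\{0,\dots,B\}^k$. By the pigeonhole principle, for some $B\le C\xi^{1/(k-1)}$ there is a non-zero $z\in\ZZ^k$ with $|z|_\infty\le B$ and $z\cdot y=0$. Then
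\[
c\,\xi B^{-\omega}\le\xi|z\cdot\theta|=|z\cdot\delta|\le CB/u.
\]
Hence $u\le C\,\Xi(u)^{(\omega-k+2)/(k-1)}$. Apply Lemma~\ref{lem:transfer}.
\end{IEEEproof}

\begin{theorem}\label{thm:rates}
(a) For almost every source, $R_N\ge cN^{-2(r-1)}$ for all large $N$.

(b) If $r\ge2$, there is $\kappa>0$, depending only on the channels, such that $R_N=O(N^{-\kappa})$ for every source. For the alphabet sizes $(2,3)$, one may take $\kappa=0.48$. For $(Q,Q+1,\dots,Q+n-1)$ with $n\ge3$, one may take any $\kappa<n-2$ if $Q$ is large enough in terms of $n$ and $\kappa$.

(c) If $r\ge2$, then $\liminf N^2R_N<\infty$ for every source. If $r=2$, this lower limit is positive for almost every source.
\end{theorem}

\begin{IEEEproof}
Part (a) follows from \eqref{eq:down} and \eqref{eq:floor}. For (b), combine \eqref{eq:up} with Lemma~\ref{lem:measure}, using $\theta=(\beta_1,\beta_2)$ and D5. For consecutive alphabet sizes, use instead $\theta_i=\alpha_{i+1}-\alpha_1$ for $1\le i\le n-1$, and D6.

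For (c), let $y=\beta_2/\beta_1$, and take a large $k$ as in D2. Put $u=2(1+y)k$ and $\xi=\Xi(u)$. The integer $a$ nearest to $\xi\beta_1$ is positive, and $\|ay\|\le(1+y)/u=1/(2k)$. Hence $a\ge k$, so $\Xi(u)\ge cu$. By Lemma~\ref{lem:transfer}, $G(Au)\le Cu^{-2}$ for arbitrarily large $u$. Apply \eqref{eq:up} with $N=\lceil2Au/h_0\rceil$. The last claim is a case of (a).
\end{IEEEproof}

\subsection{The Sharp Exponent}

To remove the exceptional block lengths under (L), we need to know how fast new lengths appear. Let $\Lambda_0=\Lambda\setminus(\Lambda+\alpha_1)$.

\begin{lemma}\label{lem:new}
If $r\ge2$ and $t\ge1$, every unit interval in $[0,t]$ contains $O(t^{r-2})$ elements of $\Lambda_0$.
\end{lemma}

\begin{IEEEproof}
For each set of $r+1$ indices, if there are any, fix a non-zero $z\in\ZZ^n$ supported on it, with $z\cdot\alpha=0$ and with positive first non-zero entry. Let $B\ge1$ bound the absolute values of all entries of these vectors.

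Let $\ell$ be the lexicographically largest tuple of a given length in $\Lambda_0$. Then $\ell_1=0$. Suppose that $r$ entries of $\ell$ exceed $B$, and take the vector $z$ for these indices together with the index $1$. Then $\ell+z\in\NN^n$ has the same length and is lexicographically larger, a contradiction. So at most $r-1$ entries exceed $B$. Each of them has $O(t)$ possible values, and the last has $O(1)$ possible values once all other entries are fixed.
\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
Let $r\ge2$.

(a) Suppose that (L) holds. Then $G(t)$ and $M(t)$ are both $t^{-2(r-1)+o(1)}$, and $R_N\le N^{-2(r-1)+o(1)}$ for every source. For almost every source, as $N\to\infty$ through all integers,
\[
R_N\sim M(NH)=N^{-2(r-1)+o(1)}.
\]

(b) If (L) fails, there is $\delta>0$ such that, for almost every source, $R_N\ge N^{-2(r-1)+\delta}$ for infinitely many $N$.
\end{theorem}

\begin{IEEEproof}
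(a) The first two claims follow from \eqref{eq:floor}, \eqref{eq:up} and Lemma~\ref{lem:measure} with $\theta=\beta$. By Theorem~\ref{thm:block}, it remains to show that $M(t-\Delta)\sim M(t+\Delta)$, where $\Delta=t^{1-1/(11n)}$.

Put $t_0=t-\Delta$ and $k=\lceil2\Delta/\alpha_1\rceil$. Then
\[
M(t-\Delta)-M(t+\Delta)\le M(t_0)-M(t_0+k\alpha_1).
\]
The right side is the mean of $\Phi(x)-\Phi(x+k\alpha_1)$ over $[t_0,t_0+\alpha_1]$. This difference vanishes unless the gap containing $x$ contains a point $y\notin\Lambda$ with $y+k\alpha_1\in\Lambda$. Such a point lies in $[t_0-\alpha_1,t_0+2\alpha_1]$, and $y+i\alpha_1\in\Lambda_0$ for some $1\le i\le k$. Each element of $\Lambda_0$ arises in this way from at most four points $y$. By Lemma~\ref{lem:new}, only $O(\Delta t^{r-2})$ gaps contribute.

By Lemma~\ref{lem:basic}, each of these gaps has size $O(G(t/2)^{1/2})$, and $\Phi\le G(t/2)$ on it. The mean is therefore at most
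\[
C\Delta\,t^{r-2}G(t/2)^{3/2}=t^{-2(r-1)-1/(11n)+o(1)},
\]
which is $o(M(t+\Delta))$ by \eqref{eq:floor}.

(b) By D3 and \eqref{eq:basis}, there is $\nu>1/(r-1)$ such that $\Xi(u)\le Cu^{1/\nu}$ for arbitrarily large $u$. For these $u$, Lemma~\ref{lem:transfer} gives $M(u/A)\ge cu^{-2/\nu}$. Apply \eqref{eq:down} with $N=\lfloor u/(2AH)\rfloor$.
\end{IEEEproof}

\section{Balancing the Channels}\label{sec:skew}

The gain comes from the freedom to divide each codeword among the channels. We now measure the cost of restricting this freedom.

\begin{definition}
Fix shares $\rho_1,\dots,\rho_n>0$ with sum $1$. The \emph{skew} of a length tuple $\ell$ is $\max_i|\ell_i\alpha_i-\rho_i\,\ell\cdot\alpha|$.
\end{definition}

Define $R^*_\UD(h,S)$ and $R^*_\tree(h,S)$ like $R^*_\UD(h)$ and $R^*_\tree(h)$, but allow only codewords of skew at most $S$.

\begin{theorem}\label{thm:skew}
As $S\to\infty$, uniformly for $h\ge S$,
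\begin{multline*}
(1-o(1))\,G(2nS)\le R^*_\UD(h,S)\\
\le R^*_\tree(h,S)\le(1+o(1))\,G(S/3).
\end{multline*}
If $r\ge2$ and (L) holds, both redundancies are $S^{-2(r-1)+o(1)}$.
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:construct} with
\[
a^j_i=\lfloor\rho_i(x_j-S/2)/\alpha_i\rfloor,\qquad b=\lfloor\rho_nS/(2\alpha_n)\rfloor.
\]
Then $S/2\le y_j\le S/2+n\alpha_n$, and $a^j$ has skew $O(1)$. The tuple $\ell^j-a^j$ has length, and hence skew, at most $S/2+O(1)$. So $\ell^j$ has skew at most $S$ for large $S$. The redundancy is at most $G(S/2-\alpha_1)+O(e^{-cS})$, and \eqref{eq:floor} gives the upper bound.

For the lower bound, put
\[
a_i=\max\{0,\lceil(\rho_i(h-\alpha_1)-S)/\alpha_i\rceil\}.
\]
For $S\ge\alpha_n$ we have $0\le h-a\cdot\alpha\le2nS$. Every tuple of skew at most $S$ and length at least $h-\alpha_1$ lies in $a+\NN^n$. Choose $x\ge h$ with $\Phi(x-a\cdot\alpha)=G(h-a\cdot\alpha)$, and take the uniform source on $m=\lceil e^x\rceil$ symbols. An allowed codeword of length $\lambda\ge h-\alpha_1$ has
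\[
\phi(\lambda-\ln m)\ge\Phi(\ln m-a\cdot\alpha)\ge G(2nS)-Ce^{-h}.
\]
A shorter codeword has $\phi(\lambda-\ln m)\ge\phi(-\alpha_1)\ge G(2nS)$. Lemma~\ref{lem:lower} and \eqref{eq:floor} give the lower bound. The last claim follows from Theorem~\ref{thm:sharp}.
\end{IEEEproof}

\section{Conclusion and Future Directions}\label{sec:end}

Unless all alphabet sizes are powers of one integer, the redundancy per block of a multi-channel Huffman code tends to zero polynomially for every memoryless source. For almost every such source and almost all block lengths, we found its leading term and showed that no uniquely decodable code improves on it. The following questions remain.
\begin{enumerate}
\item Does \eqref{eq:main} hold for every source with rational probabilities for which $\ln(p_1/p_2)$ lies outside the rational span of the $\ln q_i$?
\item How fast does the largest value of $R_\tree(Z)-R_\UD(Z)$ decay as $p_{\max}\to0$?
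\item What is the optimal exponent for variable-to-variable multi-channel codes?
\end{enumerate}

\end{document}
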